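# A SHORT CONVERGENCE PROOF FOR AN INERTIAL EXTRAGRADIENT ALGORITHM FOR GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

Ceng, Yao and Yin proved strong convergence of an inertial extragradient algorithm for a system of generalized equilibrium problems with split fixed point and pseudomonotone variational inequality constraints. We derive their theorem from one energy inequality, with no preliminary boundedness argument and no division into cases. Their assumptions on the operators and step sizes are kept. The hypothesis $\sup_n\|x_n-x_{n-1}\|<\infty$ is removed, and the condition $\varepsilon_n=O(\alpha_n)$ linking the inertial and viscosity parameters is weakened to $\varepsilon_n^2=o(\alpha_n)$.

**Keywords:** inertial extragradient algorithm, generalized equilibrium problem, split fixed point problem, pseudomonotone mapping, strong convergence.

**MSC2020:** 47H05, 47H10, 47J25, 65K15.

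## 1. Introduction

Throughout, $\mathcal H_1,\mathcal H_2$ are real Hilbert spaces and $C\subset\mathcal H_1$ is nonempty, closed and convex. The equilibrium problem for $\Psi:C\times C\to\mathbf R$ asks for $x\in C$ with $\Psi(x,y)\ge0$ for all $y\in C$. The customary hypotheses, for all $x,y,z\in C$, are:

- (H1) $\Psi(x,x)=0$;
- (H2) $\Psi(x,y)+\Psi(y,x)\le0$;
- (H3) $\limsup_{t\downarrow0}\Psi((1-t)y+tx,z)\le\Psi(y,z)$;
- (H4) $\Psi(x,\cdot)$ is convex and lower semicontinuous.

The choice $\Psi(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality, with solution set
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
Standard methods for it are the extragradient method of Korpelevich [13] and its subgradient version, due to Censor, Gibali and Reich [8].

Ceng and Yao [6] studied a system of two generalized equilibrium problems, given by bifunctions $\Psi_1,\Psi_2$ and inverse-strongly monotone mappings $\varphi_1,\varphi_2$. They reduced it to the fixed point problem for
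$$G=T^{\Psi_1}_{\mu_1}(I-\mu_1\varphi_1)\,T^{\Psi_2}_{\mu_2}(I-\mu_2\varphi_2), \tag{1}$$
where $T^\Psi_r$ is the resolvent recalled in Lemma 2.1. In split problems, such as those of [1, 9], the image of the solution under a bounded linear operator $\mathcal W:\mathcal H_1\to\mathcal H_2$ must satisfy a further constraint.

Ceng, Yao and Yin [7] combined these problems. For a strict pseudocontraction $\overline S$ and a demimetric mapping $S$, put
$$\Xi=\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)\cap\{z\in\mathrm{Fix}(\overline S):\mathcal Wz\in\mathrm{Fix}(S)\}.$$
Given a contraction $f$, the task is to find $z^*=P_\Xi f(z^*)$, that is,
$$z^*\in\Xi,\qquad\langle f(z^*)-z^*,z-z^*\rangle\le0\quad\forall z\in\Xi. \tag{2}$$
(Problem (10) of [7] is printed with $I-f$ in place of $f$. The proof there identifies it with inequality (17) of [7], which is (2).) Their algorithm uses an inertial step with parameter $\varepsilon_n$ and a viscosity step [15] with parameter $\alpha_n$. Theorem 3.1 of [7] asserts that its iterates converge strongly to $z^*$ under the standing conditions of Section 3, provided that $\sup_n\varepsilon_n/\alpha_n<\infty$ and $\sup_n\|x_n-x_{n-1}\|<\infty$.

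The proof in [7] establishes boundedness, shows one by one that the residuals vanish, and treats two cases by Maingé's lemma [14]. The sequence lemmas of Saejung and Yotkaew [16] and of He and Yang [12] are the usual way to shorten such case analyses; see also [3] for a recent variant. They are normally applied after boundedness is known and the inertial error has been made $o(\alpha_n)$, which the above hypotheses do not give directly. For another inertial scheme that converges strongly without an on-line choice of $\varepsilon_n$, see [19].

Here we collect all residuals of one iteration in a single number $R_n$ and prove one inequality for the energy $\|x_n-z^*\|^2+cR_{n-1}$. The viscosity step enters it through a concave quadratic that is nonpositive on $\Xi$. At the only indices that could obstruct convergence, this quadratic is positive, which forces both boundedness and $R_n\to0$ along those indices. One weak limit then finishes the proof. Under the same standing conditions, we need only $\varepsilon_n^2/\alpha_n\to0$.

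Several ingredients are known. Energies containing the previous step go back at least to Alvarez and Attouch [2]. Examining only indices with small residual is the idea of [12, 14, 16]. Dividing the residual by the viscosity parameter is familiar from work on self-adaptive methods for split problems, and our last step is the argument behind Xu's lemma [18]. The contribution is the arrangement in Lemma 3.2 and Theorem 3.1. Apart from basic Hilbert space theory, only Lemma 2.1, which is needed to define $G$, is quoted without proof.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. The projection onto a nonempty closed convex set $K$ is nonexpansive, and $P_Kx$ is characterized in $K$ by
$$\langle x-P_Kx,P_Kx-y\rangle\ge0\quad\forall y\in K. \tag{3}$$
We use the following terms for a mapping $T:\mathcal H\to\mathcal H$, with $x,y$ arbitrary.

1. $T$ is *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.
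2. $T$ is *$\alpha$-inverse-strongly monotone* ($\alpha>0$) if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$.
3. $T$ is *$\tau$-demimetric* ($\tau<1$) if $\mathrm{Fix}(T)\neq\emptyset$ and $\langle x-Tx,x-q\rangle\ge\frac{1-\tau}2\|x-Tx\|^2$ for all $q\in\mathrm{Fix}(T)$.
4. $T$ is *$\theta$-strict* ($\theta<1$) if $\|Tx-Ty\|^2\le\|x-y\|^2+\theta\|(I-T)x-(I-T)y\|^2$. Expanding the left side shows that this holds exactly when $I-T$ is $\frac{1-\theta}2$-inverse-strongly monotone.
5. $I-T$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$ imply $Tx=x$.

For $\theta\in[0,1)$, the $\theta$-strict mappings are the $\theta$-strict pseudocontractions. For $\theta=-1$ they are the firmly nonexpansive mappings.

**Lemma 2.1** ([10, Lemma 2.12]). *Let $\Psi$ satisfy (H1)–(H4) and let $r>0$. For each $x\in\mathcal H_1$ there is exactly one $y=T^\Psi_rx\in C$ with $\Psi(y,z)+\frac1r\langle z-y,y-x\rangle\ge0$ for all $z\in C$. The mapping $T_r^\Psi$ is firmly nonexpansive.*

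The next facts are standard; compare [4, Chapter 4].

**Lemma 2.2.**

*(a) A demimetric mapping has a closed convex fixed point set.*

*(b) If $T$ is $\theta$-strict and has a fixed point, then $T$ is $\theta$-demimetric and $I-T$ is demiclosed at zero.*

*(c) If $T_1,T_2$ are $(-c)$-strict with $c>0$, then $T_1T_2$ is $(-c/2)$-strict.*

*Proof.* (a) For each $x$, the inequality in item 3 defines a closed convex set of points $q$. The intersection of these sets is $\mathrm{Fix}(T)$, as the choice $x=q$ shows.

(b) The first claim follows from item 4 by taking $y\in\mathrm{Fix}(T)$. Let $x_k\rightharpoonup x$ and $e_k=x_k-Tx_k\to0$, and put $e=x-Tx$. Then $\frac{1-\theta}2\|e_k-e\|^2\le\langle e_k-e,x_k-x\rangle\to0$, so $e=0$.

(c) Add the defining inequalities for $T_2$ at $x,y$ and for $T_1$ at $T_2x,T_2y$, and use $\|a\|^2+\|b\|^2\ge\frac12\|a+b\|^2$. □

Part (a) below is Minty's lemma in the form of [11]. Part (b) shortens the perturbation argument of [5, 17] by using a fixed ball in place of a sequence of perturbations.

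**Lemma 2.3.** *Let $A:\mathcal H_1\to\mathcal H_1$ be continuous and pseudomonotone.*

*(a) $\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \forall y\in C\}$. In particular, this set is closed and convex.*

*(b) Suppose that $y_k\in C$, $y_k\rightharpoonup z$, $\|Az\|\le\liminf_k\|Ay_k\|$, and $\limsup_k\langle Ay_k,y_k-y\rangle\le0$ for every $y\in C$. Then $z\in\mathrm{VI}(C,A)$.*

*Proof.* (a) The inclusion $\subset$ is pseudomonotonicity. For the converse, replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$.

(b) Since $C$ is weakly closed, $z\in C$. If $z\notin\mathrm{VI}(C,A)$, then by (a) some $y\in C$ satisfies
$$\lim_k\langle Ay,y_k-y\rangle=\langle Ay,z-y\rangle>0.$$
Since $A$ is continuous and $\{y_k\}$ is bounded, there are $r>0$ and $k_0$ such that $\langle Ay',y_k-y'\rangle\ge0$ whenever $\|y'-y\|\le r$ and $k\ge k_0$. Pseudomonotonicity gives $\langle Ay_k,y_k-y'\rangle\ge0$, and minimizing over $y'$ yields
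$$r\|Ay_k\|\le\langle Ay_k,y_k-y\rangle\qquad(k\ge k_0).$$
Hence $Ay_k\to0$. Thus $Az=0$ and $z\in\mathrm{VI}(C,A)$, a contradiction. □

## 3. Main results

The conditions on the data are those of [7].

- **(C1)** $\Psi_1,\Psi_2$ satisfy (H1)–(H4), and $\mathcal W:\mathcal H_1\to\mathcal H_2$ is nonzero, bounded and linear.
- **(C2)** $f:\mathcal H_1\to\mathcal H_1$ is a $\delta$-contraction and $\overline S:\mathcal H_1\to\mathcal H_1$ is $\eta$-strict, with $\delta,\eta\in[0,1)$. The mapping $S:\mathcal H_2\to\mathcal H_2$ is $\tau$-demimetric and $I-S$ is demiclosed at zero.
- **(C3)** $A:\mathcal H_1\to\mathcal H_1$ is pseudomonotone and $L$-Lipschitz, and $\|Ax\|\le\liminf_k\|Ax_k\|$ whenever $x_k\in C$ and $x_k\rightharpoonup x$. The mappings $\varphi_1,\varphi_2:\mathcal H_1\to\mathcal H_1$ are inverse-strongly monotone with constants $\alpha$ and $\beta$, respectively.
- **(C4)** In (1), $\mu_1\in(0,2\alpha)$ and $\mu_2\in(0,2\beta)$. The set $\Xi$ is nonempty.

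The parameters $\varepsilon_n\in[0,1]$ and $\alpha_n,\beta_n,\gamma_n,\delta_n\in(0,1)$ satisfy:

- **(i)** $\varepsilon_n^2/\alpha_n\to0$, $\ \beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)\eta\le\gamma_n$;
- **(ii)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(iii)** $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$ and $\liminf_n\delta_n>0$.

**Algorithm 3.1** ([7]). Fix $\lambda,\epsilon>0$, $\ell,\mu\in(0,1)$, $\sigma\ge0$ and $x_0,x_1\in\mathcal H_1$. For $n\ge1$, perform the following steps.

*Step 1.* Put $w_n=x_n+\varepsilon_n(x_n-x_{n-1})$ and $y_n=P_C(w_n-\xi_nAw_n)$. Here $\xi_n$ is the largest number in $\{\lambda,\lambda\ell,\lambda\ell^2,\dots\}$ for which the resulting $y_n$ satisfies
$$\xi_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|. \tag{4}$$

*Step 2.* Put $v_n=P_{C_n}(w_n-\xi_nAy_n)$, where $C_n=\{y\in\mathcal H_1:\langle w_n-\xi_nAw_n-y_n,y_n-y\rangle\ge0\}$.

*Step 3.* Put
$$e_n=(I-S)\mathcal Wv_n,\qquad u_n=v_n-\sigma_n\mathcal W^*e_n,\qquad z_n=\alpha_nf(x_n)+(1-\alpha_n)u_n.$$
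Here $\{\sigma_n\}$ is a bounded sequence, with $\sigma_n=\sigma$ if $e_n=0$, and otherwise
$$\epsilon\le\sigma_n\le\frac{(1-\tau)\|e_n\|^2}{\|\mathcal W^*e_n\|^2}-\epsilon. \tag{5}$$

*Step 4.* Put $p_n=Gz_n$ and $x_{n+1}=\beta_nx_n+\gamma_np_n+\delta_n\overline Sp_n$.

**Remark 3.1.** The resolvents in (1) are $(-1)$-strict. The other two factors are strict with the negative constants $1-2\alpha/\mu_1$ and $1-2\beta/\mu_2$. By Lemma 2.2(c), $G$ is $(-c_G)$-strict for some $c_G>0$. Lemmas 2.2 and 2.3(a) now show that $\Xi$ is closed and convex. So the contraction $P_\Xi f$ has a unique fixed point $z^*$, which by (3) is the unique solution of (2).

Every trial step not exceeding $\mu/L$ satisfies (4), so $\xi_n\ge\min\{\lambda,\mu\ell/L\}$. Since $\mathcal Wz^*\in\mathrm{Fix}(S)$,
$$\langle\mathcal W^*e_n,v_n-z^*\rangle\ge\tfrac{1-\tau}2\|e_n\|^2. \tag{6}$$
Thus the denominator in (5) is nonzero when $e_n\ne0$. Admissible $\sigma_n$ exist, for instance, whenever $2\epsilon\|\mathcal W\|^2\le1-\tau$.

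Write Step 4 as
$$x_{n+1}=\beta_nx_n+(1-\beta_n)s_n,\qquad s_n=p_n-\nu_n(I-\overline S)p_n,\qquad \nu_n=\frac{\delta_n}{\gamma_n+\delta_n}.$$
By (i), $\delta_n\le\nu_n\le1-\eta$. Define the total residual
$$\begin{aligned}R_n={}&\|s_n-x_n\|^2+\|x_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-v_n\|^2\\&+\|v_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-p_n\|^2.\end{aligned}$$
Finally, put $\kappa=(1-\delta)/2$, $t_n=\alpha_n(1-\beta_n)$ and
$$D(x)=\|x-z^*\|^2,\qquad h(x)=2\langle f(z^*)-z^*,x-z^*\rangle-(1-\delta)D(x).$$

The first lemma records the usual decrease estimates for the individual steps. The estimate for $v_n$ is essentially that of [8].

**Lemma 3.1.** *There is $c_0\in(0,1]$ such that, for all $n$,*
$$D(u_n)\le D(w_n)-c_0\big(\|w_n-y_n\|^2+\|y_n-v_n\|^2+\|v_n-u_n\|^2\big), \tag{7}$$
$$D(s_n)\le D(z_n)-c_0\|z_n-p_n\|^2. \tag{8}$$

*Proof.* By (3), $z^*\in C\subset C_n$. Hence (3), the inclusion $v_n\in C_n$ and Lemma 2.3(a) give, respectively,
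$$\langle w_n-\xi_nAy_n-v_n,v_n-z^*\rangle\ge0,\quad\langle w_n-\xi_nAw_n-y_n,y_n-v_n\rangle\ge0,\quad\xi_n\langle Ay_n,y_n-z^*\rangle\ge0.$$
Add these and use $2\langle a,b\rangle=\|a+b\|^2-\|a\|^2-\|b\|^2$ twice. Together with (4), this yields
$$\begin{aligned}D(v_n)&\le D(w_n)-\|w_n-y_n\|^2-\|y_n-v_n\|^2+2\xi_n\langle Ay_n-Aw_n,y_n-v_n\rangle\\&\le D(w_n)-(1-\mu)\big(\|w_n-y_n\|^2+\|y_n-v_n\|^2\big).\end{aligned}$$
Let $\bar\sigma>0$ be an upper bound for $\{\sigma_n\}$. By (6) and (5),
$$D(u_n)\le D(v_n)-\sigma_n\big((1-\tau)\|e_n\|^2-\sigma_n\|\mathcal W^*e_n\|^2\big)\le D(v_n)-\frac{\epsilon}{\bar\sigma}\|v_n-u_n\|^2,$$
which is trivial if $e_n=0$. Since $\overline S$ is $\eta$-demimetric and $G$ is $(-c_G)$-strict,
$$D(s_n)\le D(p_n)-\nu_n(1-\eta-\nu_n)\|(I-\overline S)p_n\|^2\le D(p_n)\le D(z_n)-c_G\|z_n-p_n\|^2.$$
Take $c_0=\min\{1-\mu,\epsilon/\bar\sigma,c_G\}$. □

**Lemma 3.2.** *There is $c>0$ such that $E_n=D(x_n)+cR_{n-1}$ satisfies, for all large $n$,*
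$$E_{n+1}\le(1-\kappa t_n)E_n+t_nh(z_n)-cR_n. \tag{9}$$

*Proof.* Since $f$ is a $\delta$-contraction, $2\langle f(x_n)-f(z^*),z_n-z^*\rangle\le\delta D(x_n)+\delta D(z_n)$. Therefore
$$\begin{aligned}2\langle f(x_n)-z^*,z_n-z^*\rangle&\le D(z_n)+\delta D(x_n)+h(z_n),\\2\langle u_n-z^*,z_n-z^*\rangle&=D(z_n)+D(u_n)-\|u_n-z_n\|^2.\end{aligned}$$
With weights $\alpha_n$ and $1-\alpha_n$, the left sides add up to $2D(z_n)$. Hence
$$D(z_n)\le(1-\alpha_n)\big(D(u_n)-\|u_n-z_n\|^2\big)+\alpha_n\delta D(x_n)+\alpha_nh(z_n). \tag{10}$$

For $n\ge2$ we have $x_n-x_{n-1}=(1-\beta_{n-1})(s_{n-1}-x_{n-1})$, so $\|w_n-x_n\|^2\le\varepsilon_n^2R_{n-1}$. Young's inequality gives
$$\begin{aligned}D(w_n)+\|x_n-w_n\|^2&\le(1+\kappa\alpha_n)D(x_n)+\Big(2+\frac1{\kappa\alpha_n}\Big)\|w_n-x_n\|^2\\&\le(1+\kappa\alpha_n)D(x_n)+\omega_nR_{n-1},\end{aligned} \tag{11}$$
where $\omega_n=3\varepsilon_n^2/(\kappa\alpha_n)\to0$ by (i).

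Apply (8), (10), (7) and (11), in this order. As $(1-\alpha_n)(1+\kappa\alpha_n)+\alpha_n\delta\le1-\kappa\alpha_n$, we obtain
$$D(s_n)\le(1-\kappa\alpha_n)D(x_n)+\alpha_nh(z_n)+\omega_nR_{n-1}-c_0(1-\alpha_n)\big(R_n-\|s_n-x_n\|^2\big).$$
Insert this in the identity
$$D(x_{n+1})=\beta_nD(x_n)+(1-\beta_n)D(s_n)-\beta_n(1-\beta_n)\|s_n-x_n\|^2.$$
By (ii) and (iii), the number $2c:=\inf_n(1-\beta_n)\min\{\beta_n,c_0(1-\alpha_n)\}$ is positive, and we get
$$D(x_{n+1})\le(1-\kappa t_n)D(x_n)+\omega_nR_{n-1}+t_nh(z_n)-2cR_n.$$
For large $n$ we have $\omega_n\le c/2\le c(1-\kappa t_n)$. Adding $cR_n$ to both sides proves (9). □

**Lemma 3.3.** *If $R_n\to0$ and $z_n\rightharpoonup z$ along a subsequence, then $z\in\Xi$.*

*Proof.* All limits are taken along the subsequence. Any two of the points $s_n,x_n,w_n,y_n,v_n,u_n,z_n,p_n$ are at distance at most $7\sqrt{R_n}$. So all eight sequences are bounded and converge weakly to $z$. We have
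$$\|z_n-Gz_n\|=\|z_n-p_n\|\to0,\qquad\|p_n-\overline Sp_n\|\le\delta_n^{-1}\|p_n-s_n\|\to0,$$
and, by (6) and (5),
$$\tfrac{1-\tau}2\|(I-S)\mathcal Wv_n\|^2\le\epsilon^{-1}\|v_n-u_n\|\,\|v_n-z^*\|\to0.$$
Since $\mathcal Wv_n\rightharpoonup\mathcal Wz$, Lemma 2.2(b) and (C2) give $Gz=z$, $\overline Sz=z$ and $S\mathcal Wz=\mathcal Wz$. For $y\in C$, (3) and (4) give
$$\xi_n\langle Ay_n,y_n-y\rangle\le\langle w_n-y_n+\xi_n(Ay_n-Aw_n),y_n-y\rangle\le(1+\mu)\|w_n-y_n\|\,\|y_n-y\|\to0.$$
As $\inf_n\xi_n>0$, Lemma 2.3(b) and (C3) show that $z\in\mathrm{VI}(C,A)$. □

**Theorem 3.1.** *Under (C1)–(C4) and (i)–(iii), every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to the unique solution $z^*$ of (2).*

*Proof.* Fix $\rho>0$. We claim that
$$h(z_n)-cR_n/t_n\le\kappa\rho\quad\text{for all large }n. \tag{12}$$
Otherwise $h(z_n)>\kappa\rho+cR_n/t_n$ along a subsequence. The quadratic $h$ is bounded above, and $h(x)\to-\infty$ as $\|x\|\to\infty$. Along this subsequence, therefore, $\{z_n\}$ is bounded and $cR_n\le t_n\sup h\to0$. Pass to a further subsequence with $z_n\rightharpoonup z$. Lemma 3.3 gives $z\in\Xi$, so by (2),
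$$\kappa\rho\le\limsup h(z_n)\le2\langle f(z^*)-z^*,z-z^*\rangle\le0.$$
This contradiction proves (12).

By (9) and (12), $E_{n+1}-\rho\le(1-\kappa t_n)(E_n-\rho)$ for all large $n$. Conditions (ii) and (iii) give $\sum_nt_n=\infty$, so iterating this inequality yields $\limsup_nE_n\le\rho$. Since $\rho>0$ is arbitrary, $\|x_n-z^*\|^2\le E_n\to0$. □

**Remark 3.2.** If $\sup_n\varepsilon_n/\alpha_n<\infty$, then $\varepsilon_n^2/\alpha_n=O(\alpha_n)\to0$. Hence Theorem 3.1 contains [7, Theorem 3.1], and the hypothesis $\sup_n\|x_n-x_{n-1}\|<\infty$ made there holds automatically. The choice $\alpha_n=1/(n+1)$, $\varepsilon_n=n^{-2/3}$ is allowed here but not in [7].

**Remark 3.3.** Case 2 of the proof in [7] derives $\|x_{\psi(n)+1}-x_{\psi(n)}\|\to0$ along Maingé's indices $\psi(n)$. Its concluding estimate, however, involves the preceding difference $\|x_{\psi(n)}-x_{\psi(n)-1}\|$, whose convergence to zero is not verified there. In (9), that difference is absorbed by the term $cR_{n-1}$ of the energy.

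## 4. Conclusion

The convergence theorem of Ceng, Yao and Yin follows from the energy inequality (9) and one weak limit argument. Inequality (9) absorbs the inertial term, and the negative quadratic part of $h$ supplies boundedness at the indices where it is needed. Under (C1)–(C4) and (i)–(iii), the proof requires no a priori bound on the iterates or their differences, and it allows inertial parameters of size $o(\sqrt{\alpha_n})$.
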